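\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm,url,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{ex}{Example}
\DeclareMathOperator{\girth}{girth}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_{(p)}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Binary Matrices of Near-Perfect Girth\\ in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe and Wigderson used polarization to construct high-girth $0/1$ matrices: they have $n$ columns and rank about $\mu n$, and a random set of slightly fewer than $\mu n$ columns is linearly independent, over any field. We show that in characteristic zero one can have \emph{every} such set independent. For each fixed $\mu\in(0,1)$ we construct, in deterministic polynomial time, a $0/1$ matrix with $\mu n+O(n\log\log n/\log n)$ rows in which any $\lfloor\mu n\rfloor$ columns are independent over the reals. The same sequence of matrices is high-girth over every fixed field of positive characteristic, where the worst-case guarantee is impossible. As an application, when $t$ is proportional to $n$, all rational signals with at most $t$ nonzero entries are recovered in polynomial time from $(2+o(1))t$ explicit noiseless $0/1$ measurements.
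\end{abstract}

\section{Introduction}
Consider a matrix $A$ with $n$ columns over a field $\F$, of rank less than $n$. Its girth, also called its spark \cite{DE}, is the size of a smallest dependent set of columns, so that
\begin{align}
\girth(A)\le \rank(A)+1. \label{singleton}
\end{align}
How close to equality can an explicit matrix come if it is \emph{binary}, meaning that all its entries are $0$ or $1$? Over $\F_2$, a constant factor is necessarily lost when the relative rank $\rank(A)/n$ tends to some $\mu\in(0,1)$.

Abbe and Wigderson \cite{AW} get around this loss by asking only that a random set of columns be independent. They call a matrix high-girth if it meets \eqref{singleton} in this sense up to $o(n)$, and they obtain such matrices, for all fields at once, by selecting rows of the Sierpinski matrix. One of their motivations is sparse recovery over $\R$, where a binary row measures the sum of a subset of the signal. The true girth of their matrices, however, is at most $n^{1/2+o(1)}$.

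Over $\R$ the relaxation is not needed for existence. Bshouty and Mazzawi \cite{BM} show that $O(k\log n/\log k)$ random binary rows make any $k$ columns independent. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} show that in a random $m\times n$ sign matrix any $(1-\delta)m$ columns are independent, for fixed $\delta$ and $n$ up to about $m^{1+1/(2-2\delta)}$. Hence random binary matrices meet \eqref{singleton} up to $o(n)$.

Deterministic constructions have been well behind. Vandermonde matrices reduced modulo a prime attain \eqref{singleton} and can be decoded \cite{KS,Ryutin}, but at constant relative rank their entries are of order $n$. The bounded-entry matrices of Fukshansky and Hsu \cite{FH} reach $n/m\to\infty$ for $k=o(\log m)$. Binary measurement matrices are usually taken from finite geometries \cite{Xia}, expanders or binary codes \cite{DSV}. Whenever their $k$-wise independence also holds modulo $2$, the Plotkin and Hamming bounds apply. At relative rank $\mu<1$ these force $m\ge(2-o(1))k$, as well as $m=\Omega(k\log(n/k))$.

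In this paper we construct binary matrices, in deterministic polynomial time and for every fixed relative rank $\mu\in(0,1)$, that satisfy
\begin{align}
\girth(A)\ge\rank(A)-O\Big(\frac{n\log\log n}{\log n}\Big)
\end{align}
over all fields of characteristic zero. To our knowledge, no earlier polynomial-time deterministic construction achieves $\girth(A)\sim\rank(A)$ at all relative ranks, even if any bounded integer entries are allowed. Our matrices are also high-girth over every fixed field. They therefore keep the guarantee of \cite{AW}, and make it a worst-case guarantee over exactly those fields where binary matrices can have one. The construction extends to vanishing relative rank: in characteristic zero, $(1+o(1))k$ rows make any $k$ columns independent as long as $\log(n/k)=o(\sqrt{\log n})$.

There are two main steps. Expander codes nearly meet the Singleton bound when weight is counted in large packets of symbols \cite{AEL,GI,RS}, but a sparse vector may touch every packet. The first step multiplies the rows of a small Vandermonde matrix by increasing powers of a prime $p$. This compresses the leading $p$-adic digit of the image of any sparse vector into almost the least possible number of packets. The outcome is a sparse integer matrix with the right girth and with entries as large as a small power of $n$. The second step shows that any such matrix can be made binary at the cost of $o(n)$ further rows.

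The same mechanism gives a decoder that works one $p$-adic digit at a time. It recovers every rational signal of weight at most $k/2$ in polynomial time, from an asymptotically optimal number of measurements. All results are asymptotic and concern exact measurements. We make no claim of stability under noise, nor that the $o(n)$ term is optimal.

\section{Near-Perfect-Girth Matrices}
\subsection{Notation}
Logarithms are in base $2$, and $\wt(x)$ is the number of nonzero entries of $x$. Whether given columns of an integer matrix are independent depends only on the characteristic of the field, so in characteristic zero we may work over $\Q$. For a prime $p$, we write $v(x)$ for the $p$-adic valuation of $x\in\Q$, with $v(0)=\infty$. The valuation of a vector is the least valuation of its entries. Congruences modulo $p^j$ are taken in the ring $\Zp=\{x\in\Q:v(x)\ge0\}$.

\subsection{Worst-Case and Probabilistic Girth}
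Let $A_n$ have $n$ columns, and let $A_n[s]$ keep each column independently with probability $s$. Following \cite{AW}, the \emph{probabilistic girth} of the sequence is the supremum of those $s$ for which the columns of $A_n[s]$ are independent with probability $1-o(1)$. The sequence is \emph{$\mu$-high-girth} if this supremum and $\limsup\rank(A_n)/n$ both equal $\mu$.

\begin{Def}
For $\mu\in(0,1)$, the sequence $A_n$ has \emph{$\mu$-near-perfect girth} over $\F$ if both $\girth(A_n)/n$ and $\rank(A_n)/n$ tend to $\mu$.
\end{Def}
Such a sequence is $\mu$-high-girth by the law of large numbers. Three standard examples show what can be hoped for.

\begin{ex}
Let $G_n=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes\log n}$, and keep any $(\mu+o(1))n$ of its rows. If row $i$ is dropped, then column $i$ of $G_n^{-1}$ is in the kernel. Its weight is $2^{d}$, where $d$ is the number of ones in the binary expansion of $i-1$. All but $o(n)$ indices have $d\le(1/2+o(1))\log n$. So the girth is at most $n^{1/2+o(1)}$ over every field, as observed for polar codes in \cite{HKU}.
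\end{ex}

\begin{ex}\label{plotkin}
In characteristic $\ell>0$, the girth of a binary matrix is the distance of the code that it defines over $\F_\ell$. At relative rank $\mu$, the Plotkin bound \cite{Roth} limits it to $(1-1/\ell)\mu n+o(n)$. Binary matrices can thus have near-perfect girth only in characteristic zero.
\end{ex}

\begin{ex}
Suppose that a binary matrix of rank $m\ge2$ attains \eqref{singleton}. Then a nonzero vector in its row space has fewer than $m$ zeros. If $u,u'$ are independent rows, every coordinate is a zero of $u$, $u'$ or $u-u'$, and so $n<3m$ (compare \cite{FNS}). Exact equality is therefore impossible at relative rank below $1/3$.
\end{ex}

\section{Explicit construction of near-perfect-girth matrices}
The statements of this section and the next are proved in Section~\ref{proofs} and in the Appendix.

\subsection{Graded Vandermonde matrices}
Fix integers $g\ge h\ge1$ and $\Delta\ge1$, put $\e=1/h$ and $b=g\Delta$, and let $p>b$ be a prime. A vector indexed by $0\le i<b$ is cut into $g$ \emph{packets} of $\Delta$ consecutive coordinates. Define
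\begin{align}
\theta_0=0,\qquad \theta_{w+1}=\min\{g,\ \theta_w+1+\lfloor\e\theta_w\rfloor\},
\end{align}
and let $W$ be the first index with $\theta_W=g$. The \emph{level} $w(i)$ of coordinate $i$ is the $w$ for which $\theta_w\Delta\le i<\theta_{w+1}\Delta$.

The thresholds reach $h$ within $h$ steps, and then at least double every $h$ steps until they reach $g$. Thus
\begin{align}
W\le h\,(1+\lceil\log(g/h)\rceil). \label{levels}
\end{align}
For $0\le t\le b$, let $\theta(t)$ be the least $\theta_w$ with $\theta_w\Delta\ge t$, and put $\theta(t)=g$ for $t>b$. This function is nondecreasing, and
\begin{align}
\min\{g,t/\Delta\}\le\theta(t)\le(1+\e)t/\Delta+1. \label{theta}
\end{align}

\begin{Def}
The \emph{graded Vandermonde matrix} is the integer matrix $V$ with entries
\begin{align}
V_{i,\alpha}=p^{w(i)}\alpha^i,\qquad 0\le i<b,\quad 1\le\alpha\le b.
\end{align}
\end{Def}
The matrix $(\alpha^i)$ is invertible modulo $p$, so $p^{W-1}V^{-1}$ has entries in $\Zp$. The purpose of the grading is the following lemma, whose conclusion depends on the size of the support and not on its position.

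\begin{lem}\label{confine}
Let $z\in\Q^b$ have weight $t$, and let $j$ be an integer with $v(Vz)\ge j$. Then $p^{-j}Vz$ vanishes modulo $p$ outside the first $\theta(t)$ packets.
\end{lem}
In effect, $V$ converts Hamming weight into the prefix weight of Rosenbloom and Tsfasman \cite{RT}. This is a $p$-adic form of the familiar degeneration of a generic subspace to a coordinate subspace.

\subsection{Expander matrices}
Let $0<\eta\le1$ with $\eta\Delta\ge1$. Take a $\Delta$-regular bipartite multigraph with $P$ vertices on each side whose biadjacency matrix, divided by $\Delta$, has second singular value at most $\eta^2/2$. The coordinates of $y\in\F_p^{P\Delta}$ sit on the edges, and the edges at a left vertex form a packet. Given a real number $K\ge0$, put
\begin{align}
a=2\lceil2\eta\Delta\rceil,\qquad r=\lceil K\Delta/P\rceil+a.
\end{align}
Number the edges at each vertex by $\alpha=1,\dots,\Delta$. Let $F$ be the matrix over $\F_p$ that computes the power sums $\sum_\alpha y_\alpha\alpha^i$, for $0\le i<a$ at each left vertex and for $0\le i<r$ at each right vertex. Each column of $F$ has $a+r$ nonzero entries. Since $a\le6\eta\Delta$, the number $m=P(a+r)$ of rows satisfies
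\begin{align}
K\Delta\le m\le K\Delta+13\eta P\Delta. \label{rowsF}
\end{align}

\begin{lem}\label{outer}
Let $E$ be a set of packets, and let $y$ have $f$ nonzero packets outside $E$, where $|E|+2f\le K$. Then $y$ can be computed from $E$ and $Fy$ in deterministic polynomial time. In particular, if $Fy=0$ and $y$ has at most $K$ nonzero packets, then $y=0$.
\end{lem}
This lemma is not new. The code is that of Roth and Skachek \cite{RS}, building on \cite{AEL,GI,Zemor}, and we include a proof to fix the parameters.

\subsection{From integer to binary matrices}
Writing the entries of a matrix in base $2$ multiplies the number of rows, which we cannot afford. If the column sums are small, an additive cost is enough.

\begin{lem}\label{binary}
Let $M$ be an $m\times n$ matrix of nonnegative integers with column sums at most $Q$, where $Q$ is an integer and $1\le Q\le m^{1/3}$. In deterministic polynomial time one can find binary matrices $J,B_1,B_2$ such that
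\begin{align}
M=JB_2-B_1 \label{split}
\end{align}
over $\Z$, and $B_2$ has at most $4Qm^{2/3}$ rows.
\end{lem}
Stacking $B_1$ on $B_2$ gives a binary matrix $B$ with at most $m+4Qm^{2/3}$ rows, and $Bx$ determines $Mx$ linearly over every field. The identity \eqref{split} is modeled on the one that gives line graphs the eigenvalue $-2$, and $J$ comes from a graph of Wenger \cite{Wenger}. Simulating large coefficients by $0/1$ measurements is an old theme in coin weighing \cite{Lindstrom,CM}, where it is done by a different, triangular construction.

\subsection{The construction}\label{construction}
Apart from the choice of parameters, we apply Lemma~\ref{binary} to the matrix $F\cdot(I\otimes V)$ reduced modulo $p^W$. The residues of the entries modulo other primes play no part in the argument, so for small primes they can be prescribed.

\begin{thm}\label{general}
There are constants $c,C>0$ such that the following holds for all large $n$. Let $k\le n$ be a positive integer with $\lambda:=n/k\le2^{c\sqrt{\log n}}$. Let $A$ be a binary matrix, possibly zero, with $n$ columns, at most $k$ rows and at most $n^{1/20}$ ones in each column. In deterministic polynomial time one can construct a binary matrix $B$ with $n$ columns and at most
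\begin{align}
k\left(1+C\,\frac{\log(4\lambda)\,\log(\lambda\log n)}{\log n}\right) \label{rowsB}
\end{align}
rows, such that:
\begin{enumerate}
\item[(i)] over every field of characteristic zero, any $k$ columns of $B$ are linearly independent;
\item[(ii)] over every field of positive characteristic at most $(\log n)/40$, $Bx=0$ implies $Ax=0$.
\end{enumerate}
\end{thm}

Taking for $A$ a direct sum of short conditional-rank matrices, as in \cite{AW}, yields our main result.

\begin{thm}\label{main}
Fix $\mu\in(0,1)$. From $n$ and $k=\lfloor\mu n\rfloor$ one can construct, in deterministic polynomial time, a binary matrix $B_n$ with $n$ columns and $\mu n+O(n\log\log n/\log n)$ rows, any $k$ columns of which are independent in characteristic zero. The sequence $B_n$ has $\mu$-near-perfect girth over every field of characteristic zero, and is $\mu$-high-girth over every fixed field.
\end{thm}
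By Example~\ref{plotkin}, the restriction to characteristic zero cannot be removed.

\begin{remark}
Replace each $0$ of $B$ by $-1$ and append a row of ones. This preserves (i), and so gives explicit sign matrices with the property studied in \cite{FSSZ}, in a smaller range of $n/k$ than random matrices allow.
\end{remark}

\section{Applications of near-perfect-girth matrices}
\subsection{Sparse recovery}
A matrix distinguishes all real signals of weight at most $t\le n/2$ if and only if any $2t$ of its columns are independent. At least $2t$ measurements are therefore needed, whatever their coefficients. Independence alone does not provide an algorithm, but our matrices have one.

\begin{thm}\label{recovery}
Let $B$ be the matrix constructed for Theorem~\ref{general}. Every $x\in\Q^n$ with $\wt(x)\le k/2$ can be computed from $Bx$ deterministically, in time polynomial in $n$ and the bit length of $Bx$.
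\end{thm}
With $k=2t$, this uses $(2+o(1))t$ binary measurements whenever $\log(n/t)=o(\sqrt{\log n})$.

The decoder learns $(I\otimes V)x$ digit by digit. Treating each new digit as an unknown error pattern would lose a factor of two. The next lemma avoids the loss by predicting most of the digit and indicating where the prediction is unreliable. It uses a shortest linear recurrence, in the manner of the Berlekamp--Massey and Reeds--Sloane algorithms \cite{Massey,ReedsSloane}.

\begin{lem}\label{predict}
Let $z\in\Zp^b$ have weight $t$, let $u=Vz$, and let $j\ge0$. From $u$ modulo $p^j$, without knowing $t$, one can compute in time polynomial in $b$, $j$ and $\log p$ an integer $0\le\tau\le t$ and a vector $\hat u\in\Z^b$ with the following properties: $\hat u\equiv u\pmod{p^j}$, and $\hat u\equiv u\pmod{p^{j+1}}$ outside the first $\theta(t+\tau)$ packets.
\end{lem}

\subsection{Coding for erasures and errors}
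The kernel of $B_n$ is a code of rate $1-\mu-o(1)$ over any fixed field. A set of erasures is correctable exactly when the corresponding columns are independent, so this code achieves capacity on the erasure channel. Over $\Q$ it corrects every pattern of $k=\lfloor\mu n\rfloor$ erasures. Applying Theorem~\ref{recovery} to the syndrome, it also corrects every pattern of at most $k/2$ errors in polynomial time. Both fractions are asymptotically optimal by \eqref{singleton}.

\section{Some proofs}\label{proofs}
We use one property of power sums. If $z\in\Q^b$ is nonzero and $\wt(z)\le t$, then
\begin{align}
\min_{0\le i<t}v\Big(\sum_\alpha z_\alpha\alpha^i\Big)=\min_{i\ge0}v\Big(\sum_\alpha z_\alpha\alpha^i\Big)=v(z). \label{sums}
\end{align}
Every sum clearly has valuation at least $v(z)$. The reduction of $p^{-v(z)}z$ modulo $p$ is nonzero and has weight at most $t$. As $1,\dots,b$ are distinct modulo $p$, its first $t$ power sums cannot all vanish, which proves \eqref{sums}.

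\begin{proof}[Proof of Lemma~\ref{confine}]
We may assume that $z\ne0$ and $\theta(t)<g$. Then $i_0=\theta(t)\Delta$ is at least $t$ and is the first coordinate of a level. By \eqref{sums}, some $i'<t$ has $v((Vz)_{i'})=w(i')+v(z)$, and hence $j\le w(i')+v(z)$. Every $i\ge i_0$ has $w(i)>w(i')$, so
\[
v((Vz)_i)\ge w(i)+v(z)\ge j+1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{binary}]
Let $q$ be a prime with $m^{1/3}\le q\le2m^{1/3}$. There are $q^3$ affine lines in $\F_q^3$ with a direction of the form $(1,\xi,\xi^2)$. Choose $m$ of them, $L_1,\dots,L_m$; only these will be called lines. Any three distinct directions of this form are linearly independent, so no three lines form a triangle. Consequently, a point off $L_i$ is joined by a line to at most one point of $L_i$.

Let $\Omega$ be the set of points with first coordinate in $\{0,\dots,Q-1\}$. Then $|\Omega|=Qq^2\le4Qm^{2/3}$, and each line has exactly $Q$ points in $\Omega$. Let $J$ be the incidence matrix of the lines against $\Omega$.

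Consider a column $(d_1,\dots,d_m)$ of $M$. For $i=1,\dots,m$ in turn, choose $d_i$ points of $L_i\cap\Omega$, one at a time, by the following rule: a point chosen for $L_i$ must be new, and must not be joined to an earlier point by a line other than $L_i$. An earlier point on $L_i$ excludes only itself, and an earlier point off $L_i$ excludes at most one candidate. There are fewer than $Q$ earlier points, so a choice is always available.

Let $S$ be the set of chosen points. The line $L_i$ contains the $d_i$ points chosen for it. It contains at most one other point of $S$, because the later of two such points would break the rule. Thus
\begin{align}
|S\cap L_i|-d_i\in\{0,1\}\quad\text{for all }i.
\end{align}
Take these numbers as the corresponding column of $B_1$, and the indicator of $S$ as the column of $B_2$. Then \eqref{split} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
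\emph{Parameters.} For a constant $c_1\le1$ fixed below, put
\begin{align}
h=\left\lfloor\frac{c_1\log n}{\log(4\lambda)\log(\lambda\log n)}\right\rfloor,\qquad g=h\lceil\lambda\rceil,
\end{align}
and $\e=1/h$, $\eta=1/g$. Once $c_1$ is fixed, we take $c$ so small that $h\ge2$ for large $n$. Note also that $h\le\log n$.

For each square $P$, the Margulis--Gabber--Galil graph is an explicit $8$-regular multigraph on $P$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ \cite[Section~8]{HLW}. We use the bipartite double of its $d$th power, where $d$ is least with $(5\sqrt2/8)^d\le\eta^2/2$. The degree $\Delta=8^d$ satisfies $g\le\Delta\le g^{O(1)}$.

Let $b=g\Delta$, and let $p$ be the least prime above $\max\{b,\log n\}$. Then $p\le(\lambda\log n)^{C_1}$ for an absolute constant $C_1\ge1$ that does not depend on $c_1$. In particular $b<p=n^{o(1)}$. By \eqref{levels} we have $W\le h\log(4\lambda)$, so the choice $c_1=1/(20C_1)$ gives $p^W\le n^{1/20}$. Let $L$ be the product of the primes up to $(\log n)/40$. Then $p\nmid L$, and $L\le4^{(\log n)/40}=n^{1/20}$.

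Let $P$ be the least square of a multiple of $g$ for which $n':=P\Delta\ge n$. For large $n$ we have $n'\le(\sqrt n+g\sqrt\Delta)^2\le2n$, and therefore $\eta n'\le2\e k$. Group the packets into $N=P/g$ \emph{blocks} of $g$ packets each, and build $F$ with
\begin{align}
K=(1+2\e)k/\Delta+2N. \label{K}
\end{align}
Since $N\Delta=\eta n'$, the bounds \eqref{rowsF} give
\begin{align}
k\le m\le(1+2\e)k+15\eta n'\le(1+32\e)k. \label{m}
\end{align}

\emph{The integer matrix.} View $F$ as an integer matrix with entries in $[0,p)$. Let $\Lambda=I_N\otimes V$, which applies $V$ to each block. Pad $A$ with zeros to size $m\times n'$. Define $M$, with entries in $[0,Lp^W)$, by
\begin{align}
M\equiv F\Lambda\pmod{p^W},\qquad M\equiv A\pmod L. \label{crt}
\end{align}
Put $F'=M\Lambda^{-1}$. As $p^{W-1}\Lambda^{-1}$ has entries in $\Zp$, so does $F'$, and
\begin{align}
M=F'\Lambda,\qquad F'\equiv F\pmod p. \label{factor}
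\end{align}

Suppose that $Mx=0$ for a nonzero $x\in\Q^{n'}$ of weight at most $k$, and let $t_1,\dots,t_N$ be the weights of its blocks. Put $j=v(\Lambda x)$, which is finite because $\Lambda$ is invertible. Let $y$ be the reduction of $p^{-j}\Lambda x$ modulo $p$. Then $y\ne0$, and $Fy=0$ by \eqref{factor}. By Lemma~\ref{confine} and \eqref{theta}, the number of nonzero packets of $y$ is at most
\begin{align}
\sum_{i=1}^N\theta(t_i)\le(1+\e)k/\Delta+N\le K.
\end{align}
This contradicts Lemma~\ref{outer}. So any $k$ columns of $M$ are independent over $\Q$.

\emph{The binary matrix.} A column of $F\Lambda$ has at most $b(a+r)$ nonzero entries. This is $n^{o(1)}$, since $a+r=m/P=O(\Delta)$. The matrix $M$ vanishes wherever $F\Lambda$ and $A$ both do, so its column sums are at most
\begin{align}
(n^{o(1)}+n^{1/20})\,n^{1/10}\le Q:=\lfloor n^{1/4}\rfloor.
\end{align}
Also $Q\le m^{1/3}$, because $m\ge k=n^{1-o(1)}$. Apply Lemma~\ref{binary} to the first $n$ columns of $M$, and let $B$ be the stacked matrix. This adds $O(n^{11/12})$ rows, which is less than $\e k$ for large $n$. Hence $B$ has at most $(1+33\e)k$ rows, giving \eqref{rowsB}.

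Over any field, $Bx=0$ implies $Mx=0$, where $x$ is padded with zeros. This proves (i), and together with \eqref{crt} it proves (ii). All the matrices involved have polynomial dimensions and entries of polynomial bit length, and each step takes polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{predict}]
Consider a monic integer polynomial $\sigma(X)=\sum_{d=0}^\tau\sigma_dX^{\tau-d}$, so that $\sigma_0=1$. For $\tau\le i<b$, put
\begin{align}
R_i&=\sum_{d=0}^\tau\sigma_d\,p^{w(i)-w(i-d)}u_{i-d} \label{R1}\\
&=p^{w(i)}\sum_\alpha z_\alpha\sigma(\alpha)\,\alpha^{i-\tau}. \label{R2}
\end{align}
The exponents of $p$ in \eqref{R1} are nonnegative. Hence the conditions $R_i\equiv0\pmod{p^j}$, for $\tau\le i<b$, are linear congruences in $\sigma_1,\dots,\sigma_\tau$ with known coefficients. They can be solved in polynomial time by elimination, pivoting on an entry of least valuation. Take the least $\tau$ for which there is a solution, and fix one. By \eqref{R2}, the polynomial $\prod_{\alpha:z_\alpha\ne0}(X-\alpha)$ is a solution of degree $t$, so $\tau\le t$.

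For $i<\tau$, let $\hat u_i$ be the given residue of $u_i$. For $i\ge\tau$, define $\hat u_i\in[0,p^{j+1})$ recursively by
\begin{align}
\hat u_i\equiv-\sum_{d=1}^\tau\sigma_d\,p^{w(i)-w(i-d)}\hat u_{i-d}\pmod{p^{j+1}}.
\end{align}
For $i\ge\tau$, the difference $\delta=u-\hat u$ then satisfies
\begin{align}
\delta_i\equiv R_i-\sum_{d=1}^\tau\sigma_d\,p^{w(i)-w(i-d)}\delta_{i-d}\pmod{p^{j+1}}. \label{delta}
\end{align}
Induction on $i$ shows that $\delta\equiv0\pmod{p^j}$.

For the second property we may assume that $\theta(t+\tau)<g$. Then $i_0=\theta(t+\tau)\Delta$ is at least $t+\tau$ and is the first coordinate of a level. We claim that $v(R_i)\ge j+1$ for all $i\ge i_0$. Let $z'_\alpha=z_\alpha\sigma(\alpha)$. If $z'=0$, the claim follows from \eqref{R2}. Otherwise, \eqref{sums} and \eqref{R2} give an $i'$ with $\tau\le i'<\tau+t$ and
\begin{align}
j\le v(R_{i'})=w(i')+v(z').
\end{align}
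For $i\ge i_0$ we have $w(i)>w(i')$, and so $v(R_i)\ge w(i)+v(z')\ge j+1$, as claimed.

Now apply \eqref{delta} by induction on $i\ge i_0$. A term with $i-d\ge i_0$ is divisible by $p^{j+1}$ by the induction hypothesis. A term with $i-d<i_0$ is also divisible by $p^{j+1}$, since $w(i)>w(i-d)$ and $p^j$ divides $\delta_{i-d}$. Thus $\delta_i\equiv0\pmod{p^{j+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recovery}]
Keep the notation of the proof of Theorem~\ref{general}, and pad $x$ with zeros. Compute $Mx$ from $Bx$ by \eqref{split}, and rescale so that $Mx$ is an integer vector. The columns of $M$ on the support of $x$ are independent. By Cramer's rule, each nonzero entry of $x$ is a ratio of integers of absolute value at most $(nY)^n$, where $Y=\max\{n,\|Mx\|_\infty\}$. Put $e=\lceil n\log(nY)\rceil$ and replace $x$ by $p^ex$. Its nonzero entries now have valuations in $[0,2e]$.

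We compute $u=\Lambda x$ modulo $p^j$ for $j=0,1,2,\dots$, as in Dixon's lifting method \cite{Dixon}. Given $u$ modulo $p^j$, apply Lemma~\ref{predict} to each block, and let $\hat u$ be the concatenation of the predictions. Let $y$ be the unknown reduction of $p^{-j}(u-\hat u)$ modulo $p$. By \eqref{factor}, we know its syndrome
\begin{align}
Fy\equiv p^{-j}(Mx-F'\hat u)\pmod p.
\end{align}

In a block where the lemma returns $\tau$, put the first $\theta(2\tau)$ packets into $E$. If $x$ has weight $t$ in this block, then $t\ge\tau$, and $y$ vanishes beyond the first $\theta(t+\tau)$ packets of the block. So the block contributes at most $2\theta(t+\tau)-\theta(2\tau)$ to the quantity $|E|+2f$ of Lemma~\ref{outer}. If $2\tau\ge b$, this equals $g\le2t/\Delta$. Otherwise, by \eqref{theta}, it is at most
\begin{align}
\frac{2(1+\e)(t+\tau)-2\tau}{\Delta}+2\le\frac{2(1+2\e)t}{\Delta}+2.
\end{align}
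The block weights sum to at most $k/2$, so $|E|+2f\le K$ by \eqref{K}. Lemma~\ref{outer} returns $y$, and with it $u$ modulo $p^{j+1}$.

After $2e+W$ rounds we know $x=\Lambda^{-1}u$ modulo $p^{2e+1}$, which reveals its support. Gaussian elimination on those columns gives $x$, and we undo the scaling.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} E.~Abbe and Y.~Wigderson, ``High-girth matrices and polarization,'' arXiv:1501.06528, 2015.
\bibitem{AEL} N.~Alon, J.~Edmonds and M.~Luby, ``Linear time erasure codes with nearly optimal recovery,'' in \emph{Proc. FOCS}, 1995.
\bibitem{AT} E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. ISIT}, 2009.
\bibitem{BM} N.~H. Bshouty and H.~Mazzawi, ``On parity check $(0,1)$-matrix over $\Z_p$,'' ECCC Report TR09-067, 2009, revised 2012.
\bibitem{CM} D.~G. Cantor and W.~H. Mills, ``Determination of a subset from certain combinatorial properties,'' \emph{Canad. J. Math.}, vol.~18, 1966.
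\bibitem{DSV} A.~G. Dimakis, R.~Smarandache and P.~O. Vontobel, ``LDPC codes for compressed sensing,'' arXiv:1012.0602, 2010.
\bibitem{Dixon} J.~D. Dixon, ``Exact solution of linear equations using $p$-adic expansions,'' \emph{Numer. Math.}, vol.~40, 1982.
\bibitem{DE} D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, 2003.
\bibitem{FSSZ} A.~Ferber, A.~Sah, M.~Sawhney and Y.~Zhu, ``Sparse recovery properties of discrete random matrices,'' arXiv:2203.06115, 2022.
\bibitem{FH} L.~Fukshansky and A.~Hsu, ``Covering point-sets with parallel hyperplanes and sparse signal recovery,'' \emph{Discrete Comput. Geom.}, 2022.
\bibitem{FNS} L.~Fukshansky, D.~Needell and B.~Sudakov, ``An algebraic perspective on integer sparse recovery,'' \emph{Appl. Math. Comput.}, vol.~340, 2019.
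\bibitem{GI} V.~Guruswami and P.~Indyk, ``Linear-time encodable/decodable codes with near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{HLW} S.~Hoory, N.~Linial and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006.
\bibitem{HKU} N.~Hussami, S.~B. Korada and R.~Urbanke, ``Performance of polar codes for channel and source coding,'' in \emph{Proc. ISIT}, 2009.
\bibitem{KS} S.~Konyagin and B.~Sudakov, ``An extremal problem for integer sparse recovery,'' \emph{Linear Algebra Appl.}, vol.~586, 2020.
\bibitem{Lindstrom} B.~Lindstr\"om, ``On a combinatorial problem in number theory,'' \emph{Canad. Math. Bull.}, vol.~8, 1965.
\bibitem{Massey} J.~L. Massey, ``Shift-register synthesis and BCH decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.
\bibitem{ReedsSloane} J.~A. Reeds and N.~J.~A. Sloane, ``Shift-register synthesis (modulo $m$),'' \emph{SIAM J. Comput.}, vol.~14, 1985.
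\bibitem{RT} M.~Yu. Rosenbloom and M.~A. Tsfasman, ``Codes for the $m$-metric,'' \emph{Probl. Inf. Transm.}, vol.~33, 1997.
\bibitem{Roth} R.~M. Roth, \emph{Introduction to Coding Theory}. Cambridge University Press, 2006.
\bibitem{RS} R.~M. Roth and V.~Skachek, ``Improved nearly-MDS expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{Ryutin} K.~S. Ryutin, ``The algorithm for the recovery of an integer vector via linear measurements,'' arXiv:1905.02687, 2019.
\bibitem{Wenger} R.~Wenger, ``Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s,'' \emph{J. Combin. Theory Ser. B}, vol.~52, 1991.
\bibitem{Xia} S.-T. Xia, X.-J. Liu, Y.~Jiang and H.-T. Zheng, ``Deterministic constructions of binary measurement matrices from finite geometry,'' arXiv:1301.5952, 2013.
\bibitem{Zemor} G.~Z\'emor, ``On expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\end{thebibliography}

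\section{Appendix}
\subsection{More Proofs}
\begin{proof}[Proof of Lemma~\ref{outer}]
We use Reed--Solomon decoding in the following form \cite{Roth}. Suppose that a vector in $\F_p^\Delta$ has $f_0$ nonzero entries outside a known set of $e_0$ positions. Then it can be computed in polynomial time from its first $r'$ power sums, provided that $e_0+2f_0\le r'$. When this condition fails, the decoder may return any vector.

Let $\phi$ be a real function on one side of the graph, with mean $\bar\phi$. For a vertex on the other side, let $T\phi$ be the average of $\phi$ over its neighbors, counted with multiplicity. The spectral assumption gives $\|T\phi-\bar\phi\|_2\le(\eta^2/2)\|\phi\|_2$, and hence
\begin{align}
|\{T\phi\ge\bar\phi+\eta\}|\le\frac{\eta^2}{4}\|\phi\|_2^2. \label{mix}
\end{align}

First, every right vertex decodes the values of $y$ on its edges from its $r$ power sums, with the edges coming from $E$ as the known positions. Let $\phi$ be $1$ on $E$, $2$ on the other nonzero packets, and $0$ elsewhere. Then $\bar\phi\le K/P$ and $\|\phi\|_2^2\le4P$. A right vertex can fail only if $T\phi>r/\Delta\ge\bar\phi+\eta$ at that vertex. By \eqref{mix}, all errors of the resulting estimate $\hat y$ lie on edges meeting a set of at most $\eta^2P\le\eta P$ right vertices.

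Suppose in general that all errors lie on edges meeting a set $X$ of at most $\eta P$ vertices on one side. Each vertex on the other side knows the first $a$ power sums of $y-\hat y$ on its edges. It decodes them, with no known positions, and corrects $\hat y$ accordingly. It can fail only if more than $a/2\ge2\eta\Delta$ of its edges meet $X$. By \eqref{mix} with $\phi=1_X$, at most $|X|/4$ vertices fail, and all remaining errors lie on their edges. Alternating between the sides, we reach $\hat y=y$ after $O(\log P)$ rounds.

For the last assertion, let $E$ be the set of nonzero packets of $y$. Both $y$ and $0$ satisfy the hypothesis and give the decoder the same input, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $n_0$ be the largest power of $2$ not exceeding $n^{1/20}$. Let $\rho_i(s)$ be the probability that row $i$ of $G_{n_0}[s]$ is outside the span of the preceding rows. We need two published facts.
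\begin{enumerate}
\item[(a)] Over every field, the numbers $\rho_i(s)$ are obtained from $s$ by applying, in lexicographic order, the compositions of length $\log n_0$ of the maps $x\mapsto2x-x^2$ and $x\mapsto x^2$ \cite[Lemma~1]{AW}. In particular, they are nondecreasing in $s$ and do not depend on the field.
\item[(b)] For fixed $s$, the number of indices with $\rho_i(s)<2^{-n_0^{0.49}}$ is $(1-s+o(1))n_0$; see \cite{AT} and \cite[Theorem~1]{AW}.
\end{enumerate}

Put $I(s)=\{i:\rho_i(s)>n^{-2}\}$ and $k_0=\lfloor k/\lceil n/n_0\rceil\rfloor$, so that $k_0=(\mu-o(1))n_0$. Let $s_n$ be the largest multiple of $1/n$ in $[0,1]$ with $|I(s_n)|\le k_0$. It exists because $I(0)$ is empty, and by (a) it can be computed exactly in polynomial time. For fixed $s<\mu$, (b) gives $|I(s)|\le k_0$ for large $n$. By monotonicity, $\liminf s_n\ge\mu$.

Let $R$ consist of the rows of $G_{n_0}$ indexed by $I(s_n)$. (We keep all rows whose conditional rank is not close to $0$, while \cite{AW} keeps those close to $1$. The union bound below needs the former rule.) Let $A$ be the first $n$ columns of the direct sum of $\lceil n/n_0\rceil$ copies of $R$. It has at most $k$ rows and at most $n_0$ ones per column. For large $n$, let $B_n$ be the matrix of Theorem~\ref{general} for this $A$; for the remaining $n$, take the identity. Since $\lambda$ is bounded, the row count and the statements in characteristic zero follow from \eqref{rowsB}, (i) and \eqref{singleton}.

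Now fix a field of characteristic $\ell>0$ and a number $s<\mu$. Take $n$ so large that $\ell\le(\log n)/40$ and $s\le s_n$. Suppose that a set $S$ of columns of $R$ is dependent, and let $x\ne0$ be a kernel vector supported on $S$. As $G_{n_0}$ is invertible, there is a first $i$ with $(G_{n_0}x)_i\ne0$. This $i$ is not in $I(s_n)$, and the restriction of row $i$ to $S$ is outside the span of the restrictions of the preceding rows. So the columns of $R[s]$ are dependent with probability at most
\begin{align}
\sum_{i\notin I(s_n)}\rho_i(s)\le n_0n^{-2}.
\end{align}
Summing over the copies, the columns of $A[s]$ are dependent with probability at most $2/n$. By (ii), the same holds for $B_n[s]$.

Thus the probabilistic girth and $\liminf\rank(B_n)/n$ are both at least $\mu$. Since $B_n$ has only $(\mu+o(1))n$ rows, the probabilistic girth equals $\mu$ and $\rank(B_n)/n\to\mu$.
\end{proof}

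\end{document}
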